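# Exponential Sample Sizes for the Regenerative Stochastic Counterpart Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood ratios turn one sample of regenerative cycles into an estimate of steady-state performance over a whole parameter region, and the stochastic counterpart method minimizes that estimate. We determine when this takes exponentially many cycles in a $GI/D/1$ queue. The interarrival density lives on $[0,1]$ and may be multiplied by a factor in $[1-r,1+r]$ on each of $d$ equiprobable intervals, with $r$ small enough for uniform stability. Let $b=\log(1+r)$, and let $a$ be the Chernoff exponent of the nominal cycle length.

If $b<a$, then $O(d)$ cycles give any fixed uniform accuracy. If $b>a$, the estimated mean waiting time drops to about 1 or less somewhere near the nominal point, however large the true value is. This happens for all iid references with bounded $\chi^2$ divergence and all sample sizes between a constant and $e^{cd}$, even if the region is split into $e^{cd}$ parts with separate references.

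We also allow history-dependent references for which the one-cycle estimator of the nominal cycle length has second moment $O(N^\gamma)$, where $N$ is the sample size and $0\le\gamma<1$. For a suitable tardiness cost, the transition from polynomial to exponential sample sizes then occurs at $b=a(3-\gamma)/(1-\gamma)$.

Finally, for $b>a$, we give a strongly convex problem on which the combined algorithms of Dussault, Labrecque, L'Ecuyer and Rubinstein, started at the nominal point with exactly solved counterparts, need exponentially many cycles under every deterministic schedule.

**Keywords:** Likelihood ratio, regenerative simulation, stochastic counterpart, reference parameter, sample complexity.

## 1. Introduction

Let

$$\ell(v)=\frac{E_v\left[\sum_{t=1}^{\tau}L_t\right]}{E_v[\tau]}=\frac{\ell_1(v)}{\ell_2(v)} \tag{1}$$

be the steady-state mean of a regenerative process $\{L_t\}$ with cycle length $\tau$, whose input law has a parameter $v\in V\subset\mathbb R^d$. From $N$ cycles simulated under a *reference* law, the likelihood ratio (LR) method produces an estimate $\bar\ell_N(v)$ for every $v$ at once. The *stochastic counterpart* (SC) method optimizes with $\bar\ell_N$ in place of $\ell$ [13].

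Dussault, Labrecque, L'Ecuyer and Rubinstein [7] combine SC with stochastic approximation (SA), and give an almost sure convergence result, without a rate, for one of their algorithms. They use three safeguards against poor SC estimates. They choose the reference to keep the variance small, which for queues means simulating in heavier traffic [3]. They split $V$ when one reference is not enough. And they average successive SC solutions. We ask how much these safeguards can achieve when $d$ is large:

(i) If the variance is bounded uniformly over $V$, do polynomially many cycles estimate $\ell$ uniformly over $V$?

(ii) If not, does a better reference or a partition of $V$ help?

(iii) Can the convergence result of [7] be strengthened to a polynomial bound on the simulation budget?

We study a single queue whose interarrival density is described by $d$ histogram weights. The answers to (i) and (ii) are negative beyond explicit thresholds on the width of $V$, and the thresholds are exact. In heavy traffic, at load $\rho$, they are of order $(1-\rho)^2$, whereas the variance stays bounded for widths of order $1-\rho$. The answer to (iii) is negative.

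Earlier lower bounds for importance sampling mostly concern one target law. The sample size is then governed by a divergence from the reference [1], [5], and exponential bounds for long horizons come from exploding variance [8]. Lam, Jiang and Fu [11] compare the statistical efficiency of SA and SC under importance sampling. In our heavy-traffic examples, each single value $\ell(v)$ can be estimated from a number of cycles independent of $d$, so these results do not detect the difficulty.

The standard SC bounds that are linear in $d$ assume exponential moments [14]. Second moments give uniform *one-sided* bounds [6], but these do not prevent the denominator of $\bar\ell_N$ from being too large.

The closest phenomenon is the overfitting of importance weights in policy learning. Swaminathan and Joachims [16] identified it and proposed ratio estimators as a remedy; further forms appear in [4], [12]. The idea that an optimizer can exploit the weights is therefore known. To our knowledge, the exponential bounds for a fixed queue, their exact thresholds, and their validity over references, partitions and schedules are new. To handle partitions we adapt a counting argument of Alweiss, Lovett, Wu and Zhang [2].

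Section 2 treats questions (i) and (ii), first for iid references and then for history-dependent ones. Section 3 treats question (iii) and ends with a numerical instance and the limitations of the results.

## 2. The "What-if" Problem with Many Parameters

### 2.1. The Model and the Estimator

Let $f_0$ be a positive density on $[0,1]$ with variance $\sigma^2$. Write $P_0$ and $E_0$ when the interarrival times $Y_1,Y_2,\ldots$ are iid with density $f_0$. Fix a service time $\theta_0>0$ such that $\epsilon=E_0Y-\theta_0>0$, and put

$$Z_t=\theta_0-Y_t,\qquad S_t=Z_1+\cdots+Z_t,\qquad X_0=0,\qquad X_t=(X_{t-1}+Z_t)^+ .$$

The $X_t$ are the waiting times, and $X_t\le t$. In (1), take $\tau=\min\{t\ge1:X_t=0\}$ and $L_t=\varphi(X_t)$, where $\varphi$ is nondecreasing and $0\le\varphi(x)\le x$. The main cases are the waiting time $\varphi(x)=x$ and the tardiness $\varphi(x)=(x-h)^+$.

For even $d$, divide $[0,1]$ into $d$ consecutive cells of $f_0$-probability $1/d$, and let $j(y)$ be the index of the cell containing $y$. Throughout the paper, $0<r\le\min(\epsilon,1/3)$ and

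$$f(y,v)=v_{j(y)}f_0(y),\qquad V=\Big\{v\in[1-r,1+r]^d:\ \sum_j v_j=d\Big\}.$$

The nominal parameter is $\mathbf 1=(1,\ldots,1)$, and we use the norm $\|u\|^2=d^{-1}\sum_j u_j^2$. Define

$$b=\log(1+r),\qquad e^{-a}=\min_s E_0e^{sZ}=E_0e^{\omega Z}.$$

Then $a,\omega>0$, and $Z$ has mean zero under the density $f_*(y)=e^{a+\omega(\theta_0-y)}f_0(y)$. We write $P_*$ and $E_*$ for iid sampling from $f_*$. If $f_0$ is fixed and $\epsilon\to0$, then $a\sim\epsilon^2/(2\sigma^2)$.

A *reference* is a law $G$ for $(Y_1,Y_2,\ldots)$, with positive conditional densities $g_t$ given the past, under which $\tau<\infty$ w.p.1. Put

$$\Lambda_t=\prod_{l\le t}\frac{f_0(Y_l)}{g_l(Y_l\mid Y_1,\ldots,Y_{l-1})},\qquad W_t(v)=\Lambda_t\prod_{l\le t}v_{j(Y_l)},$$

$$U_1(v)=\sum_{t\le\tau}L_tW_t(v),\qquad U_2(v)=\sum_{t\le\tau}W_t(v).$$

Then $E_GU_i(v)=\ell_i(v)$. The estimator of [7, eq. (6)] is

$$\bar\ell_N(v)=\bar U_1(v)/\bar U_2(v), \tag{2}$$

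where the bars denote averages over $N$ independent cycles.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $f_0,\theta_0,r$ and on the fixed parameters of a statement, but never on $d$, $N$ or the reference.

**Lemma 1** *For $v\in V$ and $x\ge0$,*

$$P_v(S_t>-x)\le e^{2\epsilon x-t\epsilon^2/2},\qquad P_0(S_t>-x)\le e^{\omega x-at}. \tag{3}$$

*In particular, $\ell_1\le C$ and $1\le\ell_2\le C$ on $V$. Suppose also that $k\ge1$, that $r<\epsilon/(5k)$, and that $G$ is iid with density $f(\cdot,v_0)$ for some $v_0\in V$. Then $E_G[W_t(v)^k;\tau\ge t]\le Ce^{-ct}$, so $U_1(v)$ and $U_2(v)$ have $k$th moments bounded uniformly in $d$, $v$ and $v_0$.*

**Proof:** We have $|E_vY-E_0Y|=|E_0[(v_{j(Y)}-1)(Y-\frac12)]|\le r/2$, so $E_vZ\le-\epsilon/2$. Hoeffding's lemma gives $E_ve^{2\epsilon Z}\le e^{-\epsilon^2/2}$, and (3) follows from Markov's inequality. The bounds on $\ell_i$ hold because $\tau>t$ implies $S_t>0$.

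The one-step ratio $w=v_{j(Y)}/v_{0,j(Y)}$ has mean 1 under $G$ and a range of length at most $5r$. Hence $E_Gw^{2k}\le E_Ge^{2k(w-1)}\le e^{25k^2r^2/2}$. The Cauchy–Schwarz inequality and (3) give the bound for $W_t$, and Minkowski's inequality gives the bound for $U_i$. ∎

A *design* is a partition of $V$ into regions, each with its own reference and sample size, all fixed before sampling. Its estimate $\hat\ell(v)$ is (2), computed from the sample of the region containing $v$. Samples of different regions may be dependent. For $0<\delta<1$, we say that a design

- is *$\delta$-accurate* if $\sup_V|\hat\ell-\ell|\le\delta$ with probability at least $1-\delta$;
- *$\delta$-collapses to level $h$* if, with probability at least $1-\delta$, some $v\in V$ satisfies $\|v-\mathbf 1\|\le\delta$ and $\hat\ell(v)\le\varphi(h)+\delta$;
- is *$(N_0,c)$-bounded* if it has at most $e^{cd}$ regions and all its sample sizes lie in $[N_0,e^{cd}]$.

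**Remark 1** For $\varphi(x)=(x-h)^+$, collapse to level $h$ gives an estimate near zero. Yet $\inf_V\ell\ge c$, because $f(\cdot,v)\ge\frac23f_0$ and a fixed number of short interarrival times take $X_t$ above $h+1$. So collapse excludes accuracy when $\delta$ is small. For $\varphi(x)=x$, the estimate is at most $h+\delta$, while Kingman's bound [10], $\ell(v)\ge E_v[(Z^+)^2]/(2|E_vZ|)$, is of order $1/\epsilon$ in heavy traffic.

### 2.2. References with Independent Inputs

**Proposition 1** *Let $0<\delta<1$ and $K\ge1$.*

*(a) The single iid reference $f_0$ is $\delta$-accurate for all $N\ge Cd$ if $b<a$, and for all $N\ge e^{Cd}$ in every case.*

*(b) If $b>a$, there are $N_0$ and $c>0$ such that every $(N_0,c)$-bounded design whose references are iid, with densities $g$ satisfying $\int f_0^2/g\le K$, $\delta$-collapses to level 1.*

With $K=3/2$, part (b) covers every reference parameter $v_0\in V$. It also covers references outside the family, including those with heavier traffic.

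The mechanism behind (b) is as follows. The sample contains a cycle of length of order $\log N$, which meets only a small fraction of the cells. Raising $v_j$ on those cells hardly changes the queue, but it lets that cycle outweigh all the others. With a partition, we must find such a $v$ inside a prescribed region.

**Proof:** We use three lemmas. The first gives the upper bounds. Let $U_i^m$ be the sum $U_i$ restricted to $t\le m$.

**Lemma 2** *Suppose that $e^{bt}\Lambda_t\le H$ for all $t\le\min(\tau,m)$, where $H\ge2$. If $m\ge C$ and $N\ge CHm^2d\log(Hm)$, then with probability at least $1-\delta$,*

$$\sup_V|\bar U_i^m-\ell_i|\le\delta,\qquad i=1,2 .$$

**Proof:** By (3), the bias is at most $\sum_{t>m}te^{-(t-1)\epsilon^2/2}$, which is below $\delta/4$ for $m\ge C$. The variable $U_i^m(v)$ lies in $[0,m^2H]$ and has mean at most $C$, so its variance is at most $Cm^2H$. By Bernstein's inequality, a deviation of $\delta/4$ at a given $v$ has probability at most $2\exp(-cN/(m^2H))$.

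Moreover, $U_i^m$ is $m^3H$-Lipschitz in the maximum norm. A union bound over a $\delta/(4m^3H)$-net of $V$, with at most $(Cm^3H)^d$ points, finishes the proof. ∎

The second lemma says that a family of sets which is not too sparse nearly covers almost every short word. Its proof adapts the encoding argument of [2].

**Lemma 3** *Let $0<\nu<1$, $B>0$ and $\xi=(8e^{B+1})^{-1/\nu}$. Let $\mathcal S$ be a family of $s$-element subsets of $\{1,\ldots,d\}$ with $|\mathcal S|\ge e^{-\xi s/2}\binom ds$. Call a word in $\{1,\ldots,d\}^n$ bad if, for every $A\in\mathcal S$, more than $\nu n$ of its positions carry letters outside $A$. If $1\le n\le\xi s$, the fraction $p_n$ of bad words is at most $e^{-Bn}$.*

**Proof:** Put $k=\lfloor\xi s/n\rfloor$ and $m=kn$, so that $\xi s/2\le m\le\xi s$. A concatenation of bad words is bad, so $p_n^k\le p_m$.

We count the pairs $(A,w)$ with $A\in\mathcal S$ and $w$ a bad word of length $m$. Let $T$ be the union of $A$ and the letters of $w$. Since $s\le|T|\le s+m$, there are at most $2^m\binom ds(d/s)^m$ possible sets $T$.

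For each such $T$, fix $A_T\in\mathcal S$ with $A_T\subset T$. Then $|T\setminus A_T|\le m$. A bad word with letters in $T$ has more than $\nu m$ positions with letters in $T\setminus A_T$. Choosing those positions first shows that there are at most $2^ms^m(m/s)^{\nu m}$ such words. Given $T$ and $w$, there are at most $2^m$ choices for $A$. Therefore

$$|\mathcal S|\,p_md^m\le\binom ds d^m(8\xi^\nu)^m .$$

It follows that $p_m\le e^{\xi s/2}e^{-(B+1)m}\le e^{-Bm}$. ∎

The third lemma reduces collapse to the existence of suitable cycles.

**Lemma 4** *Let $h>0$, $0<\eta<1\le B$ and $0<\delta<1$. There are $N_0$ and $c>0$ for which the following holds. Consider an $(N_0,c)$-bounded design. Suppose that for each of its pairs $(G,N)$ there are an integer $n\le B\log N$ and an event $\mathcal A\subset\{\tau=n\}$, determined by $Y_1,\ldots,Y_n$, such that $P_0(\mathcal A)\ge e^{-Bn}$ and, on $\mathcal A$,*

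$$N^{1+\eta}e^{-bn}\le\Lambda_n\le N^{1-\eta}P_0(\mathcal A), \tag{4}$$

$$e^{bt}\Lambda_t\le N^{-\eta}e^{bn}\Lambda_n\quad\text{whenever } t\le n \text{ and } X_t>h. \tag{5}$$

*Then the design $\delta$-collapses to level $h$.*

**Proof:** Take $\xi$ from Lemma 3, with $\nu=\eta/(2B)$ and with $B+1$ in place of $B$. Put $c=\xi\delta^2/(8B)$ and $s=\lfloor\delta^2d/2\rfloor$. A large $N_0$ forces $d$ to be large, so we may assume $s\ge\delta^2d/4$.

For a set $A$ of $s$ cells, let $v^A$ equal $1+r$ on $A$ and $1-rs/(d-s)$ elsewhere. Then $v^A\in V$ and $\|v^A-\mathbf 1\|^2=r^2s/(d-s)\le\delta^2$. Some region contains $v^A$ for all $A$ in a family $\mathcal S$ with

$$|\mathcal S|\ge e^{-cd}\binom ds\ge e^{-\xi s/2}\binom ds .$$

We work with the pair $(G,N)$ of that region. Note that $n\le Bcd\le\xi s$.

Under $P_0$, the word $(j(Y_1),\ldots,j(Y_n))$ is uniform. By Lemma 3, it is bad with probability at most $e^{-(B+1)n}\le P_0(\mathcal A)/2$. Let $\mathcal A'$ be the part of $\mathcal A$ where it is not bad. By (4),

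$$p:=G(\mathcal A')=E_0[\Lambda_n^{-1};\mathcal A']\ge\tfrac12N^{\eta-1}.$$

For a cycle in $\mathcal A'$, select by a fixed rule a set $A\in\mathcal S$ that misses at most $\nu n$ positions, and put $v=v^A$. Each missed position costs a factor of at most $(1+r)/(1-r)\le2$, and $2^{\nu n}\le N^{\eta/2}$. Hence

$$U_2(v)\ge W_n(v)\ge N^{-\eta/2}e^{bn}\Lambda_n\ge N^{1+\eta/2}.$$

By (5), $W_t(v)\le N^{-\eta/2}W_n(v)$ whenever $X_t>h$. So this cycle satisfies

$$U_1(v)\le\big(\varphi(h)+n^2N^{-\eta/2}\big)U_2(v).$$

Let $I$ be the index of the first sampled cycle in $\mathcal A'$. It exists with probability at least $1-\exp(-N^\eta/2)$. Let $v$ be the point selected for it, and let $R$ be the sum of $U_1(v)$ over the other cycles.

For $k\ne i$, the event $\{I=i\}$ implies that cycle $i$ is in $\mathcal A'$ and that no earlier cycle, except possibly cycle $k$, is. This larger event and the point selected for cycle $i$ are independent of cycle $k$. Thus

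$$E[R;\ I\text{ exists}]\le N\sup_V\ell_1\sum_{i\ge1}p(1-p)^{(i-2)^+}\le CN .$$

Finally,

$$\hat\ell(v)\le\varphi(h)+n^2N^{-\eta/2}+RN^{-1-\eta/2}.$$

Markov's inequality gives the result for large $N_0$. ∎

We return to the proposition.

*Part (a).* Since $\ell_1\le C$ and $\ell_2\ge1$, it suffices to estimate $\ell_1$ and $\ell_2$ to an arbitrary fixed accuracy. Here $\Lambda_t=1$, so Lemma 2 applies with $H=2e^{bm}$. The terms omitted from $U_i^m$ satisfy

$$E_0\sup_V(U_i-U_i^m)\le\sum_{t>m}t\,\Gamma_t,\qquad \Gamma_t=E_0\Big[\sup_{v\in V}\prod_{l\le t}v_{j(Y_l)};\ \tau\ge t\Big]. \tag{6}$$

By (3), $\Gamma_t\le e^{bt-a(t-1)}$. If $b<a$, a constant $m$ therefore makes (6) as small as we wish, and Markov's inequality gives the first claim.

For the second claim, note that $\Gamma_t$ is a sum of maximized likelihoods, as in [15]. The product in (6) depends only on the vector of cell counts. Choosing a maximizing $v$ for each such vector and applying (3) gives

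$$\Gamma_t\le\binom{t+d-1}{t}e^{-(t-1)\epsilon^2/2}\le e^{Cd}e^{-t\epsilon^2/4}. \tag{7}$$

The last step uses $\binom{t+d-1}{t}x^t\le(1-x)^{-d}$ with $x=e^{-\epsilon^2/4}$. Now $m=\lceil Cd\rceil$, with a larger $C$, makes (6) small, and Lemma 2 requires only $N\ge e^{Cd}$.

*Part (b).* We construct the event required by Lemma 4, with $h=1$. Let $f_+$ and $f_-$ be $f_*$ conditioned on $Z>0$ and on $Z\le0$. Let $\pi_\pm$ be the $f_*$-probabilities of these events and $z_\pm$ the conditional means of $Z$. Then $z_+>0>z_-$ and $\pi_+z_++\pi_-z_-=0$. Put $\pi=\min(\pi_+,\pi_-)$, and fix $0<\zeta<1/4$ so small that

$$a':=a+2\zeta\log(1/\pi)<b .$$

Write $\kappa=b-a'$.

Let $\psi=b+\log(f_0/g)$. Since $E_0[f_0/g]\le K$ and $E_0[g/f_0]=1$, we have $E_0\psi^2\le C$. The same holds under $f_*$ and $f_\pm$, which are at most $Cf_0$. Put $\lambda=E_*\psi$. Since $E_*\log(f_*/f_0)=a$ and $E_*\log(f_*/g)\ge0$,

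$$\kappa\le b-a\le\lambda\le C .$$

Choose $q$ so that the mean of $\psi$ under $f_+$ is $\lambda+qz_+$. Then $|q|\le C$, and averaging shows that the mean under $f_-$ is $\lambda+qz_-$. Hence $\psi(Y)-\lambda-qZ$ has mean zero and bounded variance under each of $f_*$, $f_+$ and $f_-$.

Put

$$k=\left\lceil\frac{\log N}{\lambda-\kappa/2}\right\rceil,\qquad k_1=\lceil k^{3/4}\rceil,\qquad k_2=\lfloor(1-2\zeta)k\rfloor .$$

Then $c\log N\le k\le C\log N$. Define an auxiliary law $Q$ by drawing $Y_t$

1. from $f_+$ for $t\le k_1$;
2. from $f_*$ for $k_1<t\le k_2$;
3. for $k_2<t\le k$, from $f_+$ if $X_{t-1}\le1-\theta_0$ and from $f_-$ otherwise;
4. from $f_-$ for $t>k$.

Because $\theta_0-1\le Z\le\theta_0$, a positive waiting time stays positive in phase 3. In that phase it also cannot increase while above 1, and it stays in $(0,1]$ once it gets there.

The following statements hold with $Q$-probability tending to 1 as $k\to\infty$. By the law of large numbers, $X_{k_1}\ge z_+k_1/2$. By Kolmogorov's inequality, phase 2 moves the process by less than $z_+k_1/4$. So $0<X_t\le2k_1$ for $1\le t\le k$. By the law of large numbers again, phase 3 reaches $(0,1]$ within $\zeta k$ steps, and phase 4 ends the cycle within $k_1$ steps. Thus

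$$k<\tau\le k+k_1,\qquad X_t\le1\ \text{ for }(1-\zeta)k\le t\le\tau. \tag{8}$$

The process $bt+\log\Lambda_t-\lambda t-qS_t$ is a $Q$-martingale whose increments have bounded variance. With probability at least $1-Ck^{-1/2}$, its absolute value is at most $k^{3/4}$ up to time $2k$. On the events above, $|S_t|\le2k_1$ for $t\le\tau$, so

$$|bt+\log\Lambda_t-\lambda t|\le Ck^{3/4},\qquad t\le\tau. \tag{9}$$

For large $k$ there is therefore an $n\in(k,k+k_1]$ such that the event $\mathcal A$ on which $\tau=n$, (8) and (9) all hold has $Q(\mathcal A)\ge1/(2k)$.

On $\mathcal A$ we have $S_n\le0$. The ratio of the $P_0$-density of $(Y_1,\ldots,Y_n)$ to its $Q$-density is then at least $e^{-an}\pi^{k_1+n-k_2}$. Hence $P_0(\mathcal A)\ge e^{-a'k-o(k)}$. By (9) and the choice of $k$, on $\mathcal A$,

$$e^{bn}\Lambda_n=Ne^{\kappa k/2+o(k)},\qquad \frac{\Lambda_n}{P_0(\mathcal A)}\le Ne^{-\kappa k/2+o(k)} .$$

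If $t\le n$ and $X_t>1$, then $t<(1-\zeta)k$, so

$$e^{bt}\Lambda_t\le e^{-\kappa\zeta k+o(k)}\,e^{bn}\Lambda_n .$$

All error terms are uniform in $g$. The hypotheses of Lemma 4 thus hold for large $N$, with $B$ and $\eta$ independent of $g$. ∎

**Remark 2** Lemma 2 also shows that, for every permitted $r$, sampling from $f_0$ and discarding the terms after a constant time $m$ gives $\delta$-accuracy with $O(d)$ cycles. Truncation is a familiar device in importance sampling [9]. So the lower bound concerns the estimator (2), and for $b>a$ it separates that estimator exponentially from its truncated version.

### 2.3. History-Dependent References

We now allow any reference, including mixtures and state-dependent changes of measure tuned to $N$ and $d$. The only restriction is on the second moment of the cycle-length estimator at the single point $\mathbf 1$:

$$E_G[U_2(\mathbf 1)^2]\le KN^\gamma . \tag{10}$$

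For $\gamma=0$ this asks for bounded variance, and the threshold moves from $a$ to exactly $3a$.

**Proposition 2** *Let $0\le\gamma<1$, $0<\delta<1$ and $J=(3-\gamma)/(1-\gamma)$.*

*(a) If $b<Ja$, there are constants $K$ and $C$ such that, for every $N\ge d^C$, some single reference satisfying (10) is $\delta$-accurate.*

*(b) If $b>Ja$, take any $h\ge18$ with $b>Ja_h$, where $a_h=a-\log(1-8/h^2)$. For every $K$, there are $N_0$ and $c>0$ such that every $(N_0,c)$-bounded design whose pairs $(G,N)$ satisfy (10) $\delta$-collapses to level $h$.*

**Proof:** *Part (a).* Since $b<Ja$, we can choose $x>(1-\gamma)/(2a)$ with $(b-a)^+x<1$. Put $m=\lceil x\log N\rceil$ and $q=N^{-\gamma}e^{-2am}$, so that $Nq\to0$. Let $D$ be a short interval, to be chosen below. Under $G$ the inputs are independent. The first $m$ have density $f_*$, the next has density

$$qf_0+(1-q)f_0\,1_D/P_0(Y\in D),$$

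and all later ones have density $f_0$.

For $t\le\min(\tau,m)$ we have $\Lambda_t=e^{-at-\omega S_t}\le e^{\omega-at}$, so $U_2^m(\mathbf 1)\le C$. On $\{\tau>m\}$, the rest of $U_2(\mathbf 1)$ equals $(\tau-m)\Lambda_{m+1}$. By (3), its conditional second moment given the first $m$ inputs is at most

$$\frac{\Lambda_m^2}{q}E_0[(\tau-m)^2\mid Y_1,\ldots,Y_m]\le\frac{e^{-2am-2\omega X_m}}{q}\,Ce^{\omega X_m}\le CN^\gamma .$$

This proves (10), whatever $D$ is.

Lemma 2 applies with $H=2e^{\omega+(b-a)^+m}\le CN^{1-c}$, and its conditions hold once $N\ge d^C$. With probability at least $1-Nq$, all $N$ input sequences have $Y_{m+1}\in D$. Moreover,

$$E_G\Big[\sup_V(U_i-U_i^m);\,Y_{m+1}\in D\Big]\le\sum_{t>m}t\,E_0\Big[\sup_{v\in V}\prod_{l\le t}v_{j(Y_l)};\ \tau\ge t,\ Y_{m+1}\in D\Big].$$

By (7) and dominated convergence, the right side tends to zero as $D$ shrinks to a point. A short enough $D$ thus makes the omitted terms negligible, and accuracy follows as in Proposition 1(a).

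*Part (b).* We first find long cycles that stay below $h$. Let

$$\phi(x)=\big((1-(2x/h-1)^2)^+\big)^2 .$$

This function is at most 1, is positive exactly on $(0,h)$, and has a Lipschitz derivative with $\phi''\ge-16/h^2$ almost everywhere. We claim that

$$E_*\phi(x+Z)\ge(1-8/h^2)\phi(x). \tag{11}$$

If $|2x/h-1|\le0.7$, then $\phi(x)\ge1/4$. Since $E_*Z=0$ and $E_*Z^2\le1/4$, Taylor's formula gives $E_*\phi(x+Z)\ge\phi(x)-2/h^2$, which implies (11). Otherwise, since $h\ge18$, the point $x+Z$ stays in one of the two half-lines $\{y:|2y/h-1|\ge1/\sqrt3\}$. There $\phi$ is convex, and Jensen's inequality gives (11).

Iterating (11) yields

$$P_*(0<S_t<h\text{ for }1\le t\le k)\ge(1-8/h^2)^{k-1}E_*\phi(Z_1).$$

The $P_0$-probability of this event is at least $e^{-ak-\omega h}$ times its $P_*$-probability. A further $\lceil2h/(1-\theta_0)\rceil$ steps with $Z\le-(1-\theta_0)/2$ end the cycle. So for every $k\ge1$ there is an $n\in(k,k+C]$ such that

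$$\mathcal A_0=\{\tau=n,\ \max_{t\le n}X_t\le h\}\quad\text{satisfies}\quad p_0:=P_0(\mathcal A_0)\ge ce^{-a_hk}.$$

Next we remove the paths with extreme weights. We have

$$P_0(\Lambda_n<p_0/4)=E_G[\Lambda_n;\Lambda_n<p_0/4]\le p_0/4 .$$

By (10), $E_0[\Lambda_n;\tau=n]=E_G[\Lambda_n^2;\tau=n]\le KN^\gamma$. Markov's inequality then shows that

$$\mathcal A=\mathcal A_0\cap\{p_0/4\le\Lambda_n\le4KN^\gamma/p_0\}$$

has $P_0(\mathcal A)\ge p_0/2$. On this event,

$$e^{bn}\Lambda_n\ge ce^{(b-a_h)k},\qquad \Lambda_n/P_0(\mathcal A)\le CN^\gamma e^{2a_hk}.$$

The inequality $b>Ja_h$ allows us to choose $x$ with

$$\frac1{b-a_h}<x<\frac{1-\gamma}{2a_h}.$$

With $k=\lceil x\log N\rceil$, condition (4) holds for some $\eta>0$ and all large $N$. Condition (5) is vacuous, and Lemma 4 applies. ∎

**Remark 3** Let $\gamma=0$, and let $\epsilon\to0$ with $r/\epsilon^2\to\infty$. Then $h=6/\sqrt r$ is eventually permitted in (b), and $h=o(1/\epsilon)$. By Remark 1, the designs in (b) then underestimate the mean waiting time itself by an arbitrarily large factor.

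## 3. Optimization

### 3.1. A Well-Conditioned Problem

An estimate that is wrong somewhere could still have a good minimizer, and averaging could still remove the error. We show that neither need happen. Take $\varphi(x)=(x-1)^+$ and consider

$$\min_{v\in V,\ |\theta|\le1}\ \alpha(v,\theta)=\ell(v)+\frac\mu2\big(\|v-\mathbf 1\|^2+\theta^2\big). \tag{12}$$

As in the numerical example of [7], the objective is a steady-state mean plus a known cost. The SA variable $\theta$ does not affect the queue, and its exact gradient is available. Gradients in $v$ and interior points refer to the hyperplane $\sum_jv_j=d$, with the norm $\|\cdot\|$.

**Proposition 3** *There are $\mu,\Delta>0$, independent of $d$, such that $\alpha$ is twice continuously differentiable with Hessian eigenvalues in $[\mu/2,3\mu/2]$, its minimizer $(v^*,0)$ is interior, and $\|v^*-\mathbf 1\|\ge2\Delta$. If $r<\epsilon/40$, then for every iid reference $f(\cdot,v_0)$ with $v_0\in V$ and every $N$,*

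$$E\|\nabla\bar\ell_N(v^*)-\nabla\ell(v^*)\|^4\le Cd^2/N^2. \tag{13}$$

Thus, for $r<\epsilon/40$, problem (12) meets every condition that Assumption 1 of [7] places on the problem and the estimators. Its condition number is at most 3, and the constant $K_2$ of that assumption is $O(d)$.

**Proof:** Write $\ell_1(v)=\sum_tE_v[L_t;\tau\ge t]$, and likewise $\ell_2$ with $L_t=1$. Let $\sum_ju_j=0$ and put $\chi_l=u_{j(Y_l)}/v_{j(Y_l)}$. Under $P_v$, these variables are iid with mean zero and $E_v\chi_l^2\le\frac32\|u\|^2$.

The first and second derivatives of the $t$th term in direction $u$ insert the factors $\sum_{l\le t}\chi_l$ and $\sum_{l\ne l'}\chi_l\chi_{l'}$. By Cauchy–Schwarz and (3), they are at most $Ct^2e^{-t\epsilon^2/4}$ in absolute value when $\|u\|=1$. Hence $\ell$ is twice continuously differentiable, and its gradient and Hessian are bounded independently of $d$. This gives the eigenvalue bounds for large $\mu$.

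Changing one input moves $S_{t-1}$ by at most 1, so (3) also gives $P_v(\tau\ge t\mid Y_l)\le Ce^{-t\epsilon^2/2}$. The derivative of $\ell$ in direction $u$ is therefore at most $CE_v|\chi_1|=Cd^{-1}\sum_j|u_j|$ in absolute value. Taking $u$ supported on two cells shows that any two coordinates of $\nabla\ell$ differ by at most $C$. They sum to zero, so they are bounded.

The minimizer $v^*$ is the projection of $\mathbf 1-\nabla\ell(v^*)/\mu$ on $V$. For large $\mu$ that point is interior, and so is $v^*$.

Now let $u$ equal $-1$ on the first $d/2$ cells and $1$ on the others. For $0<x\le r$, the stationary waiting time under $\mathbf 1+xu$ is stochastically smaller than the nominal one, $X_\infty$. One step of the waiting-time recursion gives

$$\ell(\mathbf 1+xu)\le\ell(\mathbf 1)+xE_0[u_{j(Y)}F(Y)],\qquad F(y)=E(X_\infty+\theta_0-y-1)^+ .$$

Since $X_\infty$ is unbounded, $F$ is strictly decreasing. The coefficient of $x$ is therefore negative, and it does not depend on $d$. Hence

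$$c\le\|\nabla\ell(\mathbf 1)\|=\|\nabla_v\alpha(\mathbf 1,0)-\nabla_v\alpha(v^*,0)\|\le\tfrac32\mu\|v^*-\mathbf 1\|,$$

which provides $\Delta$.

For (13), note that $\|\nabla W_t\|\le\frac32t\sqrt d\,W_t$. By Lemma 1 with $k=8$, the vector $(U_1,U_2,\nabla U_1/\sqrt d,\nabla U_2/\sqrt d)$ at $v^*$ has a bounded eighth moment. Let $e_N$ be the norm of the error of its sample mean. The Marcinkiewicz–Zygmund inequality, whose constant in a Euclidean space does not depend on the dimension, gives $Ee_N^8\le C/N^4$. Every cycle has $W_1\ge1/2$, so $\bar U_2\ge1/2$. The quotient rule then bounds the gradient error by $C\sqrt d\,(e_N+e_N^2)$, and (13) follows. ∎

### 3.2. A Lower Bound for the Combined Algorithms

On (12), the three algorithms of [7] and their averaging versions all update $v$ in the same way. Iteration $i$ chooses a reference parameter $v_{0,i}\in V$, possibly using the past, and simulates $N_i$ new cycles. With the SC solved exactly, it sets

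$$\tilde v_i\in\arg\min_{v\in V}\Big\{\bar\ell_{N_i}(v)+\frac\mu2\|v-\mathbf 1\|^2\Big\},\qquad v_{i+1}=(1-\beta_i)v_i+\beta_i\tilde v_i . \tag{14}$$

**Proposition 4** *Let $b>a$, and take $\mu$ and $\Delta$ from Proposition 3. There is a $c>0$ such that the following holds for all large $d$. For any deterministic sequences $N_i\ge1$ and $\beta_i\in(0,1]$, and any rule for choosing $v_{0,i}\in V$ from the past, the iterates (14) satisfy*

$$E\|v_i-v^*\|\ge\Delta-\|v_1-\mathbf 1\|\prod_{l<i}(1-\beta_l)$$

*as long as $N_1,\ldots,N_{i-1}\le e^{cd}$. In particular, if $v_1=\mathbf 1$, the expected error is at least $\Delta$ for all such $i$.*

**Proof:** Fix a small $\delta$, and take $N_0$ and $c$ from Proposition 1(b) with $K=3/2$. Condition on the past, and consider one SC with $N\le e^{cd}$ cycles and solution $\tilde v$.

Suppose first that $N\ge N_0$. Since $\varphi(1)=0$, with probability at least $1-\delta$ some point has SC objective at most $\delta+\mu\delta^2/2$. Since $\bar\ell_N\ge0$, it follows that

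$$\|\tilde v-\mathbf 1\|^2\le2\delta/\mu+\delta^2 .$$

Suppose next that $N<N_0$. With probability at least $1-\delta$, the sample visits at most $T=CN_0/\delta$ cells. For large $d$, pair each visited cell $j$ with a different unvisited cell. Define $v'$ to be $\tilde v_j$ on cell $j$, $2-\tilde v_j$ on its partner, and 1 elsewhere. Then $v'\in V$ and $\bar\ell_N(v')=\bar\ell_N(\tilde v)$. By optimality,

$$\|\tilde v-\mathbf 1\|^2\le\|v'-\mathbf 1\|^2\le2T/d .$$

Always $\|\tilde v-\mathbf 1\|\le r$. Taking $\delta$ small and then $d$ large therefore makes the conditional mean of $\|\tilde v-\mathbf 1\|$ at most $\Delta$ in both cases. By (14),

$$E\|v_{i+1}-\mathbf 1\|\le(1-\beta_i)E\|v_i-\mathbf 1\|+\beta_i\Delta .$$

Iterating this inequality and using $\|v^*-\mathbf 1\|\ge2\Delta$ completes the proof. ∎

So no number of iterations compensates for the lack of one exponentially large sample. The linearly growing sample sizes suggested in [7] reach that size only after exponentially many iterations. In contrast, if $b<a$, Proposition 1(a) and strong convexity show that one SC with $O(d)$ cycles comes within any fixed distance of $v^*$, with any fixed confidence.

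### 3.3. A Numerical Instance

**Example 1** Let $f_0$ be uniform and $\theta_0=0.499$, so the load is $0.998$ and $\epsilon=10^{-3}$. Then $a\approx6\times10^{-6}$. Take $r=2\times10^{-5}$, so that $b>3a$ and $r<\epsilon/40$.

No density in the family differs from $f_0$ by more than 0.002 percent. The cycle estimators have eighth moments bounded uniformly in $d$, $v$ and $v_0\in V$. By Kingman's bound, the mean waiting time exceeds 20 throughout $V$. Nevertheless, with probability at least $1-\delta$, each design in Proposition 1(b) reports a mean waiting time of at most $1+\delta$ at some point. Proposition 2(b) with $\gamma=0$, and Propositions 3 and 4, also apply to this queue.

The results have the following limits.

1. They are asymptotic in $d$. The proofs give a very large $N_0$ and a very small $c$, and do not show at which dimension the effect becomes visible in practice.
2. The critical cases $b=a$ and $b=Ja$, and the best constants in the exponents, remain open.
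3. Proposition 4 concerns global solutions of the untruncated counterpart. It does not cover local solvers, and truncation avoids the obstruction (Remark 2).
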